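# Multistage Plans for Certifying a Regression Threshold: The Cost of Honest Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the point at which a monotone regression function crosses a given level, when $n$ observations with normal errors are placed in a fixed number $k$ of stages. An interval is honest if its coverage holds for every monotone function. Its length is judged by a quantile, on a working class of functions with slopes bounded away from zero and infinity. Up to constants and an adjustment of error probabilities, length $\ell$ is attainable exactly when the first $k-1$ stages can list $n\ell^2$ points, one of them within $\ell$ of the threshold. We draw three consequences. On a convex working class of dimension $D$ with a free intercept, the best two-stage length has order $D^{1/6}n^{-1/2}$, so the parametric rate requires a parametric class. On a Hölder class of order $s\ge1$ it has order $n^{-(3s+1)/(6s+3)}$, and we find the exact order for every $k$. Finally, we characterize the lengths that are attainable simultaneously when $s$ is unknown within a bounded range.

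## 1. Introduction

Suppose that a laboratory must report the concentration at which the mean response to a chemical reaches a regulatory limit. The assays are slow, so they are run in two or three batches. The laboratory believes that the response curve is smooth and would like to profit from this belief. The regulator accepts only that the curve is increasing. How short can an interval acceptable to both be, and how many batches does it take?

The model is $Y=m(X)+\epsilon$, with $m$ nondecreasing and $X$ chosen by the experimenter. The target is $d_0=m^{-1}(\theta_0)$. Following the change-point work of Lan, Banerjee and Michailidis (2009), Tang, Banerjee and Michailidis (2011) used isotonic regression at stage one and a fitted line at stage two. Their estimator attains the rate $n^{-1/2}$ when $m$ has a bounded third derivative near $d_0$.

Tang, Banerjee, Michailidis and Mankad (2013), henceforth TBMM, found that the resulting intervals can undercover severely, even for an analytic $m$. They proposed isotonic regression at both stages. A second-stage window of width $n^{-\gamma}$, $\gamma<1/3$, then gives the rate $n^{-(1+\gamma)/3}$; see also Mallik, Banerjee and Michailidis (2014). The exponent stays below $4/9$ with two stages, and below $1/2$ with any fixed number. One is left to ask whether a better plan could be as fast as the first method at smooth functions while remaining reliable at all monotone ones.

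We answer this question for arbitrary designs, taking reliability to mean coverage at every monotone function. The map $\gamma\mapsto(1+\gamma)/3$ turns out to be forced on the last stage by the coverage requirement. Smoothness helps only through the earlier stages. The main consequences are as follows.

- Under slope bounds alone, the limiting exponent $4/9$ of TBMM is attainable with finite-sample coverage, and it is optimal. With a bounded second derivative the optimal two-stage exponent is $7/15$.
- No sequence of honest two-stage intervals has length $O_P(n^{-1/2})$ at every analytic function with positive slope. Three stages suffice when the second derivative is bounded.
- Where the rate is slower than parametric, unknown Hölder smoothness $s$ costs the factor $(\log n)^{\frac13(s/(2s+1))^{k-2}}$ with $k\ge2$ stages.

For one-stage designs, the limits that coverage places on length were studied by Low (1997), Dümbgen (2003) and Cai, Low and Xia (2013). Our local perturbation argument is of their type. At the other extreme, Yu, Banerjee and Ritov (2025) obtain finite-sample coverage and nearly parametric rates by fully sequential bisection. We know of no earlier lower bound that quantifies the cost of honesty with a bounded number $k\ge2$ of stages.

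Several of our tools have precedents. Stage-by-stage lower bounds appear in work on batched bandits (Perchet et al., 2016; Gao et al., 2019). Belitser, Ghosal and van Zanten (2012) fit polynomials on a shrinking window, and Locatelli, Carpentier and Kpotufe (2017) divide a budget among guesses of the smoothness. The distinction between finding and certifying a solution arises in Lipschitz optimization (Bachoc, Cesari and Gerchinovitz, 2021).

Section 2 presents the procedure and the main results, Section 3 compares the resulting rates, and Section 4 concludes. The proofs are in the Appendix.

## 2. Honest Multistage Procedures

### 2.1 An Overview of the Setting

Take the design space to be $[0,1]$, and subtract $\theta_0$ from the responses so that $\theta_0=0$. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$ known. Normality is used only for lower bounds. The constructions need only independent errors with mean zero and variance at most $\sigma^2$.

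A *$k$-stage plan with budget $n$* chooses the number and locations of the design points of each stage from the earlier data and from external randomization. It uses at most $n$ observations in total. An interval $\mathcal C\subset[0,1]$ computed by such a plan is *honest* if
$$P_m(d\in\mathcal C)\ge1-\alpha$$
for every nondecreasing $m$ and every $d$ such that $m\le0$ on $[0,d)$ and $m\ge0$ on $(d,1]$.

Fix $0<\lambda<\Lambda$. Let $\mathcal R$ consist of the functions that have all difference quotients in $[\lambda,\Lambda]$ and have a root $d_0\in(0,1)$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. We say that $\mathcal C$ *has length $\ell$ on* $\mathcal F\subset\mathcal R$ if
$$P_m(|\mathcal C|\le\ell)\ge1-\beta\qquad\text{for all }m\in\mathcal F .$$
Let $\ell_k^*(n,\mathcal F)$ be the infimum of such $\ell$ over honest $k$-stage intervals with budget $n$.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the fixed parameters, but never on $n$, $m$ or the plan.

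### 2.2 The Certification Stage

Suppose that the earlier stages have produced a list $S$ of at most $n\ell^2$ candidate thresholds. Let $\delta\in(0,1)$. If $\ell>1/4$, report $[0,1]$. Otherwise proceed as follows.

1. Put $\Delta=K\ell$, where $K=\max\{1,\,16\sigma/(\lambda\sqrt{\alpha\delta})\}$. Let $G$ be the set of points of $\Delta\mathbb Z\cap[0,1]$ within distance $3\Delta$ of $S$.
2. Take $\nu_0=\lfloor1/(7\ell^2)\rfloor$ observations at each $g\in G$, and let $\bar Y_g$ be their mean. This uses at most $n$ observations.
3. Put $t=\sigma\sqrt{2/(\alpha\nu_0)}$. Reject $d\in[0,1]$ if the nearest $g\in G$ strictly to its right has $\bar Y_g<-t$, or if the nearest one strictly to its left has $\bar Y_g>t$. A missing neighbor causes no rejection.
4. Report the convex hull $\mathcal C$ of the points not rejected.

Inverting one-sided tests at ordered doses is a classical device; see, for example, Morris (1988).

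### 2.3 Optimal Lengths

The first result says that, up to constants, no final stage improves on this one. It holds function by function, so it applies to every working class in $\mathcal R$.

**Theorem 1.** *For each $\delta\in(0,1)$ there is $A=A(\alpha,\delta,\sigma,\lambda,\Lambda)$ such that the following hold for all $k,n\ge1$ and $\ell>0$.*

*(a) If $k-1$ stages produce a list $S$ of at most $n\ell^2$ points, the certification stage gives an honest interval with*
$$P_m(|\mathcal C|\le A\ell)\ge P_m(\operatorname{dist}(d_0,S)\le\ell)-\delta\qquad\text{for all }m\in\mathcal R .$$

*(b) If $\mathcal C$ is any honest $k$-stage interval with budget $n$, its first $k-1$ stages determine a list $S$ of at most $An\ell^2$ points with*
$$P_m(\operatorname{dist}(d_0,S)\le A\ell)\ge P_m(|\mathcal C|\le\ell)-\alpha-\delta\qquad\text{for all }m\in\mathcal R .$$

**Remark 2.1.** Suppose that the earlier stages produce a window of length at most $w$, and that $\nu$ observations remain. Take $\ell=(2w/\nu)^{1/3}\vee(2/\nu)^{1/2}$. The window lies within distance $\ell$ of a list of $\lceil w/\ell\rceil\le\nu\ell^2$ points. If it contains $d_0$, then with probability at least $1-\delta$,
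$$|\mathcal C|\le C\alpha^{-1/2}\{(w/\nu)^{1/3}+\nu^{-1/2}\},\tag{2.1}$$
where $C$ does not depend on $\alpha$. This is a finite-sample counterpart of the rate in Proposition 1 of TBMM.

We next determine when two stages give the parametric rate.

**Theorem 2.** *Let $\mathcal K$ be a nonempty convex set of functions with difference quotients in $[\lambda,\Lambda]$, closed under the addition of constants. Let $D\le\infty$ be its affine dimension, and let $\mathcal F=\mathcal K\cap\mathcal R$. Then*
$$cD^{1/6}\le\liminf_{n\to\infty}\sqrt n\,\ell_2^*(n,\mathcal F)\le\limsup_{n\to\infty}\sqrt n\,\ell_2^*(n,\mathcal F)\le CD^{1/6},$$
*where $c$ and $C$ do not depend on $\mathcal K$. In particular, $\ell_2^*(n,\mathcal F)=O(n^{-1/2})$ if and only if $D<\infty$.*

The obstruction persists when the function is held fixed as $n$ grows.

**Corollary 1.** *For every sequence $(\mathcal C_n)$ of honest two-stage intervals with budgets $n$, there is a real-analytic $m\in\mathcal R$ at which $|\mathcal C_n|$ is not $O_P(n^{-1/2})$.*

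Now fix $L\ge\Lambda$. For $s\ge1$ and $i=\lceil s\rceil-1$, let $\mathcal H_s$ consist of the $i$ times differentiable $m\in\mathcal R$ with $|m^{(i)}(x)-m^{(i)}(y)|\le L|x-y|^{s-i}$. Thus $\mathcal H_1=\mathcal R$. Define
$$\rho=\rho(s)=\frac{s}{2s+1},\qquad e_r(s)=\rho+\dots+\rho^r,\qquad\psi_k(s)=n^{-(1+e_{k-1}(s))/3},$$
with $e_0=0$.

**Theorem 3.** *For fixed $k\ge1$ and $s\ge1$,*
$$\ell_k^*(n,\mathcal H_s)\asymp\psi_k(s)\vee n^{-1/2}\qquad(n\to\infty).$$

**Remark 2.2.** Iterating Lemma 4 below gives a $k$-stage point estimator with error of order $n^{-e_k(s)}\vee n^{-1/2}$ on $\mathcal H_s$. When $e_k(s)<1/2$, no estimator has a uniformly smaller order of error, since (2.1) would then contradict Theorem 3 for $k+1$ stages. So estimation reaches the parametric rate exactly when $e_k(s)\ge1/2$, whereas honest intervals do so exactly when $e_{k-1}(s)\ge1/2$. For every $s>1$, honesty costs exactly one more stage.

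### 2.4 Unknown Smoothness

Fix $k\ge2$ and $1\le\underline s\le\bar s<\infty$. Changing $s$ by $1/\log n$ changes $\psi_k(s)$ by a bounded factor. We therefore work on the grid
$$s_j=\underline s+\frac{j-1}{\log n},\qquad1\le j\le J=1+\lfloor(\bar s-\underline s)\log n\rfloor .$$
Put $\eta_k(s)=\rho(s)^{k-2}/3$. To desired lengths $\ell_1,\dots,\ell_J>0$, associate the numbers
$$q_j=\{\psi_k(s_j)/\ell_j\}^{1/\eta_k(s_j)} .$$

**Theorem 4.** *The following hold for all large $n$, uniformly in $\ell_1,\dots,\ell_J$.*

*(a) Suppose that $\min_j\ell_j\ge n^{-1/2}$ and $\sum_jq_j\le1$. Then a single honest $k$-stage interval with budget $n$ has length $C\ell_j$ on $\mathcal H_s$ for every $j$ and every $s\in[s_j,\bar s]$.*

*(b) If an honest $k$-stage interval with budget $n$ has length $\ell_j$ on $\mathcal H_{s_j}$ for every $j$, then $\min_j\ell_j\ge cn^{-1/2}$ and $\sum_jq_j\le C$.*

**Corollary 2.** *For large $n$, a single honest $k$-stage interval has length*
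$$C\big\{\psi_k(s)(\log n)^{\eta_k(s)}\vee n^{-1/2}\big\}$$
*on $\mathcal H_s$ for all $s\in[\underline s,\bar s]$. If $\underline s<\bar s$ and $e_{k-1}(\underline s)<1/2$, this is impossible for large $n$ when $C$ is replaced by a sufficiently small constant.*

**Remark 2.3.** One may read $q_j$ as the share of the second-stage budget reserved for smoothness $s_j$. This division is paid for only once. Stage two identifies the narrowest first-stage window that contains $d_0$, and the gain from that window pays for all later divisions. This is why the power of $\log n$ decreases geometrically in $k$.

## 3. Performance of the Optimal Plans

The table lists the exponent $\gamma$ in the optimal honest length $n^{-\gamma}$. The exponent for point estimation from Remark 2.2 is in parentheses.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $s=1$ | 1/3 (1/3) | 4/9 (4/9) | 13/27 (13/27) | 40/81 (40/81) |
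| $s=5/4$ | 1/3 (5/14) | 19/42 (95/196) | 97/196 (1/2) | 1/2 (1/2) |
| $s=2$ | 1/3 (2/5) | 7/15 (1/2) | 1/2 (1/2) | 1/2 (1/2) |
| $s=3$ | 1/3 (3/7) | 10/21 (1/2) | 1/2 (1/2) | 1/2 (1/2) |

The first row is $(1-3^{-k})/2$, the limit approached by repeated isotonic regression. TBMM noted that this method misses $1/2$ for every fixed $k$. On $\mathcal R$, so does every other method.

The last row corresponds to the smoothness assumed by Tang, Banerjee and Michailidis (2011). Any honest two-stage replacement for their intervals is longer, in the worst case over $\mathcal H_3$, by a factor of order at least $n^{1/42}$. Three stages give honest parametric length exactly when $\rho+\rho^2\ge1/2$, that is, when $s\ge(1+\sqrt3)/2$.

## 4. Discussion and Concluding Remarks

The results suggest using smoothness to decide where to sample, and monotonicity alone to decide what to report. A mistaken belief in smoothness can then lengthen the interval but cannot damage its coverage. Among honest procedures, this strategy loses nothing in order.

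The lower bounds concern coverage that is uniform in $m$. They do not apply to intervals that are only asymptotically valid at each fixed $m$. They do apply if uniform coverage is required merely over polynomials with positive derivative. Indeed, the proofs use coverage only at continuous, strictly increasing functions. Each of these is a uniform limit of such polynomials with the same root, and for fixed $n$ the law of the data is continuous in total variation under uniform convergence.

We have not optimized the constants. Upper bounds for expected length, and plans in which $k$ grows with $n$, are not treated here.

## APPENDIX A. Proofs

Write $N(I)$ for the number of design points in $I$, counted with multiplicity over all stages. Let $\mu_1(I)$ be the expected number of first-stage points in $I$. The measure $\mu_1$ does not depend on $m$. A quantity "determined by the first $r$ stages" may also depend on the randomization. In particular, the design points of stage $r+1$ are so determined.

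### A.1 Proof of Theorem 1

**Part (a).** Condition on $S$. Suppose that $m\le0$ to the left of $d$ and $m\ge0$ to its right. By Chebyshev's inequality, each of the two tests rejects $d$ with probability at most $\alpha/2$. Hence $\mathcal C$ is honest.

Let $m\in\mathcal R$ and $\ell\le1/4$. Each $\bar Y_g$ has standard deviation at most $4\sigma\ell$, and $\lambda\Delta\ge2t$. Consider the lattice points at distance at least $\Delta$ from $d_0$. At the $i$th such point on either side, $|m|\ge\lambda i\Delta$. So, outside an event of probability at most
$$2\sum_{i\ge1}\frac{16\sigma^2\ell^2}{(\lambda i\Delta/2)^2}\le\delta,$$
we have $\bar Y_g<-t$ for all $g\in G$ with $g\le d_0-\Delta$, and $\bar Y_g>t$ for all $g\in G$ with $g\ge d_0+\Delta$.

Suppose also that $\operatorname{dist}(d_0,S)\le\ell$, and let $0\le d\le d_0-2\Delta$. The lattice point in $(d_0-2\Delta,d_0-\Delta]$ belongs to $G$. The right neighbor of $d$ is therefore at most $d_0-\Delta$, and $d$ is rejected. The other side is symmetric, so $|\mathcal C|\le4K\ell$. The value of $K$ also gives (2.1). ∎

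Part (b) rests on two lemmas.

**Lemma 1.** *Let $E$ and $E'$ be events determined by the first $r$ stages. Suppose that $\sum_i(m'-m)(X_i)^2\le v\sigma^2$ on $E$, where the sum runs over those stages. Then for every $\tau>1$,*
$$P_{m'}(E\cap E')\le e^{(\tau-1)v/2}P_m(E')^{1-1/\tau}.$$

*Proof.* The design rules cancel from the likelihood ratio. Under $P_m$ it equals $R=e^{T-Q/2}$, where $T=\sum_i(m'-m)(X_i)\epsilon_i/\sigma^2$ and $Q=\sum_i(m'-m)(X_i)^2/\sigma^2$. The variable $e^{\tau T-\tau^2Q/2}$ is the likelihood ratio for $m+\tau(m'-m)$, so it has mean one. Hence $\mathbb E_m[R^\tau1_E]\le e^{\tau(\tau-1)v/2}$. Apply Hölder's inequality. ∎

**Lemma 2.** *For each $\delta\in(0,1)$ there are $A_0,b_0>0$ such that, for every honest interval, every $m\in\mathcal R$ and every $\ell\le1/A_0$,*
$$P_m\big(|\mathcal C|\le\ell,\ N([d_0\pm A_0\ell])<b_0\ell^{-2}\big)\le\alpha+\delta .$$

*Proof.* Put $M=\lceil2/\delta\rceil$ and $A_0=M+2$. The interval $I=[d_0\pm A_0\ell]\cap[0,1]$ has length at least $A_0\ell$. Choose interior points $d_1,\dots,d_M$ of $I$ that are more than $\ell$ apart.

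Let $m_i$ equal $m$ outside the interior of $I$, vanish at $d_i$, and be linear on each side of $d_i$ within $I$. It is continuous and strictly increasing, and $|m_i-m|\le2\Lambda A_0\ell$. On the event $E=\{N(I)<b_0\ell^{-2}\}$, the sum in Lemma 1 is at most $4\Lambda^2A_0^2b_0$.

Honesty gives $P_{m_i}(d_i\notin\mathcal C)\le\alpha$. Choosing $\tau$ large and then $b_0$ small in Lemma 1, we get $P_m(E,\ d_i\notin\mathcal C)\le\alpha+\delta/2$. An interval of length at most $\ell$ misses at least $M-1$ of the $d_i$. The probability $P$ in the statement therefore satisfies $(M-1)P\le M(\alpha+\delta/2)$. Thus $P\le\alpha+\delta/2+1/M\le\alpha+\delta$. ∎

**Part (b).** If $\ell>1/A_0$, take $S=\{1/2\}$. Otherwise take
$$S=\{x\in A_0\ell\,\mathbb Z:\ N([x\pm2A_0\ell])\ge b_0\ell^{-2}\}.$$
This list depends only on the design points, so it is determined by the first $k-1$ stages. Each design point is counted at most five times, so $S$ has at most $5n\ell^2/b_0$ elements. If $N([d_0\pm A_0\ell])\ge b_0\ell^{-2}$, the lattice point nearest to $d_0$ lies in $S$. Lemma 2 completes the proof. ∎

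For the later lower bounds, apply Lemma 2 with $\delta=\pi_0:=(1-\alpha-\beta)/2$, and define
$$H=\{x:\ N([x\pm A_0\ell])\ge b_0\ell^{-2}\}.$$
This set is determined by the first $k-1$ stages. If $\mathcal C$ is honest and has length $\ell\le1/A_0$ on $\mathcal F$, then
$$P_m(d_0\in H)\ge\pi_0\quad\text{for all }m\in\mathcal F,\qquad|H|\le2A_0n\ell^3/b_0.\tag{A.1}$$
The bound on the Lebesgue measure $|H|$ follows by integrating $N([x\pm A_0\ell])$ over $x$. Since $H$ is empty when $n<b_0\ell^{-2}$, we also have
$$\ell\ge cn^{-1/2}.\tag{A.2}$$
All the lower bounds on length derived below tend to zero, so we assume $\ell\le1/A_0$ in their proofs.

### A.2 Constructing Windows

**Lemma 3.** *Let $W\subset[0,1]$ be an interval, and let estimates $\hat m(x)$, $x\in W$, be given. For $u,\delta>0$, one can compute an interval of length at most $C_\delta u$ with the following property. It contains $d_0$ with probability at least $1-\delta$ whenever $m\in\mathcal R$, $d_0\in W$ and $\mathbb E(\hat m(x)-m(x))^2\le u^2$ on $W$.*

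*Proof.* Lay a grid of spacing $\Delta=Ku$ on $W$, starting at its left endpoint. Let $\hat d$ minimize $|\hat m|$ on the grid. For $K$ large, Chebyshev's inequality and $\sum i^{-2}<\infty$ show that, with probability at least $1-\delta$,
$$|\hat m(g)-m(g)|\le\lambda(|g-d_0|+\Delta)/2\quad\text{at all grid points }g.$$
On this event $|\hat m(g)|\ge\lambda(|g-d_0|-\Delta)/2$ for all $g$, while $|\hat m|\le(\Lambda+\lambda)\Delta$ at the grid point nearest to $d_0$. Hence $|\hat d-d_0|\le C\Delta$. Report $[\hat d\pm C\Delta]\cap[0,1]$. ∎

**Lemma 4.** *Take $\nu$ equally spaced observations on an interval $W\subset[0,1]$ of length $w>0$, with $\nu$ large. For each $s\in[1,\bar s]$ and $\delta>0$, these data yield an interval of length at most*
$$C_\delta\{(w/\nu)^{\rho(s)}+\nu^{-1/2}\}.$$
*It contains $d_0$ with probability at least $1-\delta$ whenever $d_0\in W$ and $m\in\mathcal H_{s'}$ for some $s'\in[s,\bar s]$.*

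*Proof.* Put $h=\min\{w,(w/\nu)^{1/(2s+1)}\}$. For $x\in W$, choose a subinterval of $W$ of length $h$ containing $x$. It holds $N\asymp\nu h/w$ design points, and $\nu h/w\ge\nu^{2/3}$. Fit a polynomial of degree $\lfloor\bar s\rfloor$ there by least squares.

After rescaling to $[0,1]$, the empirical Gram matrix of the monomials converges to a positive definite matrix. So the fitted value $\hat m(x)$ is a weighted sum of the responses, with weights bounded by $C/N$, and it reproduces polynomials. By Taylor's theorem its bias is at most $Ch^{s'}\le Ch^s$. Its variance is at most $Cw/(\nu h)$. Apply Lemma 3. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Lemma 5.** *Let $m_t=m_0+tf$ belong to $\mathcal R$ for $0\le t\le1$, with root $d(t)$. Suppose that $\int f^2d\mu_1\le1$ and that $f(d(t))\ge u>0$ for all $t$. If an honest two-stage interval has length $\ell\le1/A_0$ on this family, then $n\ell^3\ge cu$.*

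*Proof.* We have $u|t-t'|\le|m_t(d(t'))|\le\Lambda|d(t)-d(t')|$. Hence $\{t:d(t)\in H\}$ has measure at most $\Lambda|H|/u$.

Let $E$ be the event that the first-stage sum $\sum f(X_i)^2$ is at most $2/\pi_0$. By Markov's inequality, $P(E)\ge1-\pi_0/2$. Then (A.1) and Lemma 1 with $\tau=2$ give
$$\pi_0/2\le P_{m_t}(E,\ d(t)\in H)\le CP_{m_0}(d(t)\in H)^{1/2}.$$
Square, integrate over $t$, and use the bound on $|H|$ in (A.1). ∎

**Lower bound in Theorem 2.** Fix a finite $D'\le D$. Take $D'+1$ affinely independent members of $\mathcal K$. Let $m_*$ be their average and $V$ the span of their differences. Then $m_*+f\in\mathcal K$ for all sufficiently small $f\in V$. Since $V$ is a finite-dimensional space of Lipschitz functions, there is $C_V$ such that
$$\operatorname{Lip}(f)\le C_V\|f\|_\infty,\qquad\|f\|_\infty^2\le C_V\int_0^1f^2dx\qquad(f\in V).$$

Let $\mu=\mu_1+n\,dx$, and let $f_1,\dots,f_{D'}$ be an orthonormal basis of $V$ in $L^2(\mu)$. Let $\sum_if_i^2$ attain its maximum $u^2$ at $x_0$. Its $\mu$-integral is $D'$, so $u^2\ge D'/(2n)$. The function $f=u^{-1}\sum_if_i(x_0)f_i$ satisfies
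$$\int f^2d\mu=1,\qquad f(x_0)=\|f\|_\infty=u\le(C_V/n)^{1/2}.$$
It follows that $f\ge u/2$ on an interval $I\subset[0,1]$ whose length depends only on $V$.

Let $x_1$ be the midpoint of $I$, and put $m_t=m_*-m_*(x_1)+tf$. For large $n$ and $0\le t\le1$, these functions lie in $\mathcal F$. Their roots are within $u/\lambda$ of $x_1$, and hence in $I$. Lemma 5 gives $n\ell^3\ge c(D'/n)^{1/2}$, with $c$ independent of $V$. This proves the bound. If $D=\infty$, let $D'\to\infty$.

**Upper bound in Theorem 2.** Let $D<\infty$, so that $\mathcal K\subset m_*+V$ with $\dim V=D$. We use the theorem of Kiefer and Wolfowitz (1960): for a $D$-dimensional space of continuous functions on $[0,1]$, there is a finitely supported probability measure $\xi$ for which the space has an $L^2(\xi)$-orthonormal basis with $\sum_if_i^2\le D$ everywhere.

At stage one, take $\lceil n\xi(\{x\})/4\rceil$ observations at each support point $x$. For large $n$ this uses at most $n/2$ observations. Least squares in $m_*+V$ is unbiased, with variance at most $4D\sigma^2/n$ at every point. Lemma 3 gives a window of length $C(D/n)^{1/2}$, and (2.1) gives the result. Use $\delta=\beta/2$ in both steps. ∎

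**Proof of Corollary 1.** Consider the Banach space of bounded analytic functions on $\{|z|<2\}$ that are real on the real axis. Let $\mathcal O$ be the open subset on which $\lambda<m'<\Lambda$ on $[0,1]$ and $m(0)<0<m(1)$. If the corollary fails, $\mathcal O$ is covered by the sets
$$\mathcal O_K=\{m\in\mathcal O:\ P_m(|\mathcal C_n|\le Kn^{-1/2})\ge1-\beta\text{ for all }n\},\qquad K=1,2,\dots$$
These sets are relatively closed, by continuity in total variation. By Baire's theorem, some $\mathcal O_K$ contains an open ball, with center $m_*$ say.

Given $D$, choose distinct $x_1,\dots,x_D$ so close to the root of $m_*$ that each $m_*-m_*(x_i)$ lies in this ball. By approximating disjoint bumps, choose polynomials $f_i$ with $f_i(x_i)>1/2$ and $\sum_if_i^2\le2$ on $[0,1]$. For each $n$, some $i$ has $\int f_i^2d\mu_1\le2n/D$.

For large $n$, Lemma 5 applies with $m_0=m_*-m_*(x_i)$, $f=(D/2n)^{1/2}f_i$ and $u=(D/8n)^{1/2}$. It gives $K^3\ge c\sqrt D$. Since $D$ is arbitrary, this is a contradiction. ∎

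### A.4 Proof of Theorem 4(a)

Put
$$a=(2\bar s+1)^{-2},\qquad\omega_j=n^{-\rho(s_j)},\qquad\chi_j=n^{1/2-e_{k-1}(s_j)} .$$
Since $e_{k-1}'\ge\rho'\ge a$ on $[1,\bar s]$, we have
$$\omega_{j+1}\le e^{-a}\omega_j,\qquad\chi_{j+1}\le e^{-a}\chi_j,\qquad\psi_k(s_j)=\chi_j^{1/3}n^{-1/2}.\tag{A.3}$$

Let $J_0$ be the first $j$ with $\chi_j\le1$, or $J$ if there is none. Define probabilities on $\{1,\dots,J_0\}$ by
$$p_j\propto J^{-1}+e^{-a(J_0-j)/2}+\sum_iq_ie^{-a|i-j|/2}.$$
The normalizing sum is bounded because $\sum_iq_i\le1$. Therefore
$$p_j\ge c\max\{J^{-1},\,e^{-a(J_0-j)/2},\,q_j\},\qquad p_{j+1}\ge e^{-a/2}p_j.\tag{A.4}$$

**The plan.** Each stage receives $n/k$ observations, and all allocations are rounded down. Use $\delta=\beta/(k+1)$ in Lemma 4 and in each certification.

1. At stage one, sample $[0,1]$ at equal spacing. For each $j\le J_0$, apply Lemma 4 with $s_j$ to get a window $W_j=[x_j,y_j]$ of length at most $C\omega_j$. Put $W_j^+=[x_j-\omega_j,y_j+\omega_j]\cap[0,1]$.
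2. Divide half of the second-stage budget equally among the points $x_j-\omega_j$ and $y_j+\omega_j$. Say that $j$ *passes* if the mean at the first point is below $-\lambda\omega_j/2$ and the mean at the second is above $\lambda\omega_j/2$. A point outside $[0,1]$ is not sampled, and its condition counts as met. Let $j^*$ be the largest index that passes, or $1$ if none does.
3. In the same stage, spend a fraction $p_j$ of the other half on $W_j^+$, for each $j\le J_0$. If $k=2$, use the certification design of Remark 2.1 and report the interval for $j^*$. If $k\ge3$, use equally spaced points.
4. If $k\ge3$, start one track for each $j\le j^*$. Track $j$ first applies Lemma 4, with smoothness $s_j$, to the Step 3 data on $W_{j^*}^+$. It receives a fraction $u_j=\frac12(j^*-j+1)^{-2}$ of every later stage. At stages $3,\dots,k-1$ it applies Lemma 4 to its current window. At stage $k$ it certifies that window with $\alpha u_j$ in place of $\alpha$. Report the intersection of the resulting intervals.

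**Coverage.** Condition on Steps 1 and 2. This fixes $j^*$ and leaves the law of the remaining errors unchanged. Honesty follows from Theorem 1(a), together with $\sum_ju_j\le1$ when $k\ge3$.

**Length.** Fix $j\le J_0$ and $m\in\mathcal H_s$ with $s\in[s_j,\bar s]$. Write $\rho=\rho(s_j)$ and $\eta=\eta_k(s_j)$.

By Chebyshev's inequality, with probability $1-O(J^2n^{-1/(2\bar s+1)})$ the Step 2 means for every index $i$ differ from their expectations by less than $\lambda\omega_i/2$. On this event, $d_0\in W_i$ implies that $i$ passes, and passing implies that $d_0\in W_i^+$. So for large $n$, with probability at least $1-2\delta$,
$$g:=j^*-j\ge0\qquad\text{and}\qquad d_0\in W_{j^*}^+ .$$
Work on this event. By (A.3) and (A.4),
$$\omega_{j^*}/p_{j^*}\le e^{-ag/2}\,\omega_j/p_j .$$
We show that, except with further probability $(k-1)\delta$,
$$|\mathcal C|\le C\{\psi_k(s_j)p_j^{-\eta}+n^{-1/2}\}.\tag{A.5}$$

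For $k=2$ this follows from (2.1), because $(np_{j^*})^{-1/2}\le C(J/n)^{1/2}\le C\psi_2(s_j)$.

For $k\ge3$, put $F=e^{-ag}(\chi_j\vee1)n^{-1/2}\le1$. Since $\chi_j\vee1\ge e^{a(J_0-1-j)}$, (A.4) gives
$$F\ge c(np_{j^*})^{-1/2}\ge cn^{-1/2}.$$
Consequently $(F/n)^\rho\le(F/n)^{1/3}\le CF$. Let $v_r$ be the length of the window of track $j$ after stage $r$. Lemma 4 and induction give
$$v_r\le C(g+1)^{2(r-2)}\Big\{n^{-e_r(s_j)}\big(e^{-ag/2}/p_j\big)^{\rho^{r-1}}+F\Big\},\qquad2\le r\le k-1 .$$
Each of these stages loses $d_0$ with conditional probability at most $\delta$. If none does, (2.1) gives, with conditional probability at least $1-\delta$,
$$|\mathcal C|\le C(g+1)^{2k}\Big\{e^{-a\eta g/2}\,\psi_k(s_j)p_j^{-\eta}+e^{-ag/3}\big(\psi_k(s_j)\vee n^{-1/2}\big)\Big\}.$$
The exponentials absorb the power of $g+1$, which proves (A.5).

Since $p_j\ge cq_j$ and $\ell_j\ge n^{-1/2}$, the right side of (A.5) is at most $C\ell_j$. For $j>J_0$, use (A.5) at the index $J_0$. There $p_{J_0}\ge c$ and $\chi_{J_0}\le1$, so the length is at most $Cn^{-1/2}\le C\ell_j$. ∎

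### A.5 Proof of Theorem 4(b)

The bound on $\min_j\ell_j$ is (A.2). To bound $\sum_jq_j$, we assign to each $j$ a region of the design space. We then show that length $\ell_j$ requires a share of the budget in that region.

**Step 1: regions and shares.** The Hardy–Littlewood inequality states that the set $\{x:\sup_{h>0}\mu_1([x\pm h])/(2h)>y\}$ has measure at most $3n/y$. Taking $y=10n$, we find $z_0\in[1/3,2/3]$ with
$$\mu_1([z_0\pm h])\le20nh\qquad\text{for all }h>0.\tag{A.6}$$
Put $\bar\lambda=(\lambda+\Lambda)/2$ and $m_0(x)=\bar\lambda(x-z_0)$. Let $\kappa\le1/(4k)$ be a small positive constant, specified in Step 2. Define
$$Z_j=z_0+[\kappa\omega_j/2,\ \omega_j],\qquad Z_j'=z_0+[\kappa\omega_j,\ \omega_j/2].$$
Let $T_j$ count the design points of stages one and two in $Z_j$. It is determined by the first stage. By (A.3) the regions $Z_j$ have bounded overlap, so $\sum_j\mathbb E_{m_0}T_j\le Cn$.

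First consider the indices with $\chi_j<6/\kappa$. For these, (A.2), (A.3) and $1\le1/(3\eta_k)\le3^{k-2}$ give $q_j\le C\chi_j$. Their total contribution is a bounded geometric sum.

For each remaining index, now put
$$p_j=\max\{\mathbb E_{m_0}T_j/n,\ J^{-1},\ \chi_j^{-1}\}\le1 .$$
These numbers have a bounded sum, so it suffices to prove $q_j\le Cp_j$. Fix such a $j$, and drop the subscript from $s,p,\chi,\ell,T,Z,Z'$.

**Step 2: a prior on $\mathcal H_s$.** Define heights and widths by
$$w_1=n^{-\rho},\qquad w_2=\Big(\frac{w_1}{np}\Big)^{\rho},\qquad w_r=\Big(\frac{w_{r-1}}n\Big)^{\rho}\ \ (r\ge3),\qquad h_r=w_r^{1/s}.$$
For large $n$ we have $w_1\le p\le1$, so both sequences are nonincreasing. Also $w_r\le h_r$ and $h_rw_r^2=w_r^{1/\rho}$.

Let $\phi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Let $U_1,\dots,U_{k-1}$ be independent and uniform on $[1,2]$. Set $z_r=z_{r-1}+\kappa w_rU_r$ and
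$$m(x)=\bar\lambda\Big\{x-z_0-\sum_{r=1}^{k-1}\kappa w_rU_r\,\phi\Big(\frac{x-z_{r-1}}{h_r}\Big)\Big\}.$$
Each summand has derivative and Hölder constant of order $s$ bounded by $C\kappa$. Moreover,
$$|z_{k-1}-z_{r-1}|\le2k\kappa w_r\le w_r/2\le h_r/2,$$
so every factor $\phi$ equals $1$ at $z_{k-1}$. For $\kappa$ small, uniformly in $s\in[1,\bar s]$, it follows that $m\in\mathcal H_s$ and $d_0=z_{k-1}\in Z'$.

Changing $U_r$ alters $m$ only on $I_r=[z_{r-1}\pm2h_r]$, and there by at most $Cw_r$. Note that $I_r\subset[d_0\pm3h_r]$.

**Step 3: the threshold stays spread out.** Let $P$ be the joint law of the prior and the data. Let $N_r(x)$ count the design points of the first $r$ stages within $3h_r$ of $x$. We prove two statements for $1\le r\le k-1$, with constants independent of $n$, $j$ and the plan.

- $(\mathrm A_r)$ For every $\delta>0$ there is $K$ such that $P(N_r(d_0)>Kw_r^{-2})\le\delta$.
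- $(\mathrm B_r)$ For every $\delta>0$ there is $\zeta>0$ such that $P(d_0\in B)\le\delta$ for every set $B$ determined by the first $r$ stages with $|B|\le\zeta w_r$.

*Proof of $(\mathrm A_1)$.* By (A.6), the expected number of first-stage points in $[z_0\pm4h_1]$ is at most $80nh_1=80w_1^{-2}$. Apply Markov's inequality.

The same count controls $T$. On the event that it is at most $Kw_1^{-2}$, the first-stage sum $\sum(m-m_0)(X_i)^2$ is at most $CK$. Also $P_{m_0}(T>K'np)\le1/K'$. Lemma 1 with $\tau=2$ gives
$$P(T>K'np)\le80/K+e^{CK}/\sqrt{K'}.\tag{A.7}$$
This can be made arbitrarily small by choosing $K$ and then $K'$.

*$(\mathrm A_r)$ implies $(\mathrm B_r)$.* Condition on all $U_i$ with $i\ne r$. This fixes $I_r$. Write $m^t$ and $d(t)$ for the function and its root when $U_r=t$. Let $E$ be the event that the first $r$ stages put at most $Kw_r^{-2}$ points in $I_r$. Lemma 1 gives
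$$P_{m^t}(E,\ d(t)\in B)\le e^{CK}P_{m^1}(d(t)\in B)^{1/2}.$$
The root $d(t)$ is affine in $t$ with slope $\kappa w_r$. By Jensen's inequality and Fubini's theorem, the integral of the right side over $[1,2]$ is at most $e^{CK}(\zeta/\kappa)^{1/2}$. Hence
$$P(d_0\in B)\le P(N_r(d_0)>Kw_r^{-2})+e^{CK}(\zeta/\kappa)^{1/2}.$$
Choose $K$ and then $\zeta$.

*$(\mathrm B_1)$ implies $(\mathrm A_2)$ when $k\ge3$.* A direct calculation gives $nw_1^{2s}=n^{(2s+1)(1-2e_2)}$. This is at least $\chi^{2(2s+1)}$, because $e_2\le e_{k-1}$. Since $p\ge1/\chi$,
$$(h_2/w_1)^{2s+1}=(npw_1^{2s})^{-1}\le\chi^{-(2s+1)}.$$
Thus $3h_2\le\kappa w_1/2$, and $[x\pm3h_2]\subset Z$ for all $x\in Z'$.

Let $B=\{x\in Z':N_2(x)>Kw_2^{-2}\}$ if $T\le K'np$, and let $B$ be empty otherwise. This set is determined by the first stage, and
$$|B|\le6h_2w_2^2K'np/K=6K'w_1/K .$$
Choose $K'$ by (A.7), and then $K$ by $(\mathrm B_1)$.

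*$(\mathrm B_{r-1})$ implies $(\mathrm A_r)$ for $r\ge3$.* The set $\{x:N_r(x)>Kw_r^{-2}\}$ is determined by the first $r-1$ stages. Its measure is at most $6nh_rw_r^2/K=6w_{r-1}/K$. Take $K$ large.

**Step 4: conclusion.** For $k\ge3$, apply $(\mathrm B_{k-1})$ with $\delta=\pi_0/2$ to the set $H$ in (A.1). It gives
$$n\ell^3\ge cw_{k-1}=c\,n^{-e_{k-1}(s)}p^{-\rho^{k-2}}.\tag{A.8}$$

For $k=2$ the corresponding bound is $n\ell^3\ge cw_1/p$. If $A_0\ell>\kappa w_1/2$, it holds because $npw_1^2=p\chi^2\ge1$. Otherwise $[x\pm A_0\ell]\subset Z$ for all $x\in Z'$. Let $B=H\cap Z'$ if $T\le K'np$, and let $B$ be empty otherwise. Then $|B|\le CK'np\ell^3$. By (A.1) and (A.7), $P(d_0\in B)\ge\pi_0/2$ for large $K'$. The bound now follows from $(\mathrm B_1)$ with $\delta=\pi_0/4$.

In both cases $\ell\ge c\,\psi_k(s)p^{-\eta_k(s)}$, which is $q_j\le Cp_j$. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

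For $k\ge2$, Theorem 3 is Theorem 4 with $\underline s=\bar s=s$, so that $J=1$. For $k=1$, the upper bound is (2.1) with $w=1$. For the lower bound, the law of $H$ does not depend on $m$. Apply (A.1) to the functions $\bar\lambda(x-d)$ and integrate over $d\in(0,1)$. This gives $\pi_0\le\mathbb E|H|\le Cn\ell^3$.

For the first part of Corollary 2, apply Theorem 4(a) with $\ell_j=\psi_k(s_j)J^{\eta_k(s_j)}\vee n^{-1/2}$. Rounding $s$ down to the grid changes the bound by a constant factor.

For the second part, suppose that the stated lengths are attained with a constant $c_1<1$. Since $\underline s<\bar s$ and $e_{k-1}(\underline s)<1/2$, at least $c\log n$ indices have $\psi_k(s_j)\ge n^{-1/2}$. Each of them has $q_j\ge c_1^{-3}/\log n$. Theorem 4(b) gives $c\,c_1^{-3}\le C$, so $c_1$ cannot be arbitrarily small. ∎

## References

Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems* 34.

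Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics* 40.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems* 32.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Lan, Y., Banerjee, M. and Michailidis, G. (2009). Change-point estimation under adaptive sampling. *Annals of Statistics* 37.

Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. arXiv:1703.05841.

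Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mallik, A., Banerjee, M. and Michailidis, G. (2014). M-estimation in multistage sampling procedures. arXiv:1401.1403.

Morris, M. D. (1988). Small-sample confidence limits for parameters under inequality constraints with application to quantal bioassay. *Biometrics* 44.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44.

Tang, R., Banerjee, M. and Michailidis, G. (2011). A two-stage hybrid procedure for estimating an inverse regression function. *Annals of Statistics* 39.

Tang, R., Banerjee, M., Michailidis, G. and Mankad, S. (2013). Two-stage plans for estimating a threshold value of a regression function. arXiv:1304.4637.

Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591, revised 2026.
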